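# Two-sided nonasymptotic bounds on the error of MCMC algorithms, with remainders of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the difference between the mean square error of an MCMC average and its asymptotic value $\sigma^2/n$. Łatuszyński, Miasojedow and Niemiro bounded it from above by $O(n^{-3/2})$ under a one-step small set condition. We prove a two-sided inequality for general positive Harris chains. Under a geometric drift condition and $|f-\pi(f)|\le V^{1/p}$, the remainder is an explicit multiple of $n^{-2}\min(n,1/\delta)^{1/p}$, where $\delta\ge0$ measures aperiodicity and may vanish. A similar bound holds under polynomial drift. Examples show that the exponents are optimal.

## 1. Introduction

Consider the computation of $\theta=\pi(f)$, where $\pi$ is a probability measure on a Polish space $\mathcal X$ and $f$ is integrable but possibly unbounded. An MCMC algorithm runs a Markov chain with kernel $P$, invariant law $\pi$ and initial law $\xi$, and returns $\hat\theta_n=n^{-1}\sum_{i<n}f(X_i)$. Its mean square error (MSE) is usually approximated by $\sigma^2/n$, where $\sigma^2$ is the variance in the central limit theorem. We study the error of this approximation,
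$$\mathrm{Rem}_n:=\mathbb E_\xi(\hat\theta_n-\theta)^2-\sigma^2/n .$$

For chains with a one-step small set, Łatuszyński, Miasojedow and Niemiro [11, Theorem 3.1] proved that
$$\sqrt{\mathbb E_\xi(\hat\theta_n-\theta)^2}\le\frac{\sigma}{\sqrt n}\Big(1+\frac{C_0}{n}\Big)+\frac{C_1+C_2(n)}{n},\tag{1.1}$$
where $C_0,C_1,C_2(n)$ are moments of regeneration tours. They used neither reversibility nor aperiodicity. When the constants are bounded, (1.1) gives $\mathrm{Rem}_n\le O(n^{-3/2})$.

Our Theorem 3.1 also needs neither property. It bounds $|\mathrm{Rem}_n|$, and it allows an $m$-step small set, which every positive Harris chain has. Write $\bar f=f-\theta$. The consequences are as follows.

* Under geometric drift and $|\bar f|\le V^{1/p}$ with $p\ge2$, we get $|\mathrm{Rem}_n|\le Cn^{-2}\min(n,1/\delta)^{1/p}$ with an explicit $C$. This improves the order in (1.1) whenever $p>2$ or $\delta>0$.
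* Under the polynomial drift hypotheses of [11], with exponent $2/3<\alpha<1$ and nothing added, the order $n^{-3/2}$ becomes $n^{-2+\alpha/2}$. It becomes $n^{-2}$ if $\delta>0$. We also cover $1/2\le\alpha\le2/3$.
* The exponents of $n$ are attained in the worst case. For tours of length about $\tau$, the joint dependence on $n$ and $\tau$ is optimal up to a factor $\log\tau$.

We have not optimized numerical constants, so for short runs (1.1) may give the smaller upper bound.

Section 2 describes the regeneration scheme and Section 3 contains the general inequality. Sections 4 and 5 treat the two drift conditions, and Section 6 gives the lower bounds. Lemmas and the remaining proofs are in Sections 7 and 8.

### 1.1. Related nonasymptotic results

For a *fixed* process with good mixing, a remainder of order $n^{-2}$ is familiar. Renewal equations for the variance of a cumulative process go back to Smith [17], and Brown and Solomon [4] found the second-order asymptotics. Related expansions for $V$-uniformly ergodic chains appear in [5]. These results leave their error constants unspecified.

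Under an $L^2$ *spectral gap*, Rudolf [16] bounds the difference between the MSE and its stationary value explicitly at order $n^{-2}$, for initial laws with a suitable density. Hofstadler [10] treats less integrable functions, without the exact leading term.

Under *geometric ergodicity*, the MSE bounds of [12] use the convergence rates of [3]. The Rosenthal inequalities of [6] have a constant multiple of $\sigma$ as their leading coefficient, and their remainders involve a mixing time. Rates and mixing times cannot be bounded from the hypotheses of [11], which allow periodic and nearly periodic chains.

Computable bounds for *Poisson's equation* are given by Hervé and Ledoux [9] and, for general $m$, by Glynn, Lin and Liu [8]. Our treatment of first moments, including Lemma 7.4, follows [8]. Combining the resulting martingale decomposition with the triangle inequality again gives the order $n^{-3/2}$.

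The main new ingredient here is Lemma 7.3. It bounds the increments of the solution of an iterated renewal equation, uniformly over the arithmetic structure of the tour length.

## 2. Regeneration construction and notation

Throughout, $P$ is Harris recurrent with invariant probability $\pi$. The following condition then holds for some choice of its ingredients [14, Chapter 5].

**Assumption 2.1 (Small set).** For some set $J$ with $\pi(J)>0$, integer $m\ge1$, constant $\beta>0$ and probability measure $\nu$, we have $P^m(x,\cdot)\ge\beta\nu(\cdot)$ for all $x\in J$.

We use the splitting of Athreya and Ney [2] and Nummelin [15]. Let $g(x,\cdot)\le1$ be a jointly measurable density of $\beta\nu$ with respect to $P^m(x,\cdot)$. An *attempt* begins at the first time $s\ge0$ with $X_s\in J$. It ends at time $s+m$, when it is declared successful with probability $g(X_s,X_{s+m})$. The next attempt begins at the first visit to $J$ at or after $s+m$.

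Let $T=T_1<T_2<\cdots$ be the end times of the successful attempts, and let $T_0=0$. Let $\mathcal F_t$ be generated by the states and the outcomes of attempts up to time $t$. The chain is Markov for this filtration, and the $T_k$ are stopping times. Given $\mathcal F_s$, an attempt begun at $s$ succeeds and lands in a set $E$ with probability $\beta\nu(E)$. This yields two standard facts (see [1, Chapter VII] and [8, Section 2]).

**(R1)** For $k\ge1$, the process restarted at $T_k$ has law $\mathbb P_\nu$. It is independent of $(T_1,\dots,T_k,X_0,\dots,X_{T_k-m})$.

**(R2)** The mean $\mu:=\mathbb E_\nu T$ is finite, and $\mathbb E_\nu\sum_{i<T}h(X_i)=\mu\,\pi(h)$ for $h\ge0$.

Put $L=T_1$ if $m=1$, and $L=T_2$ otherwise. By (R1), the process restarted at $L$ is independent of $L$ and the first tour jointly. Define
$$S_t=\sum_{0\le i<t}\bar f(X_i),\qquad \Xi=S_T,\qquad \Xi'=S_L-S_T,\qquad H_1=\sum_{i<T}|\bar f(X_i)|,\qquad H=\sum_{i<L}|\bar f(X_i)|.$$
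If $\mathbb E_\nu H^2<\infty$, the asymptotic variance is
$$\sigma^2=\mathbb E_\nu(\Xi^2+2\Xi\Xi')/\mu\le\mathbb E_\nu H^2/\mu .\tag{2.1}$$
With $q_k=\mathbb P_\nu(T=k)$, set
$$\gamma=\frac{\mathbb E_\nu T^2}{\mu},\qquad \kappa=7+\log_2\gamma,\qquad b=\frac{\mathbb E_\nu[H_1(T+\gamma)]}{\mu},\qquad \delta=q_1+\sum_{k\ge2}(q_{k-1}\wedge q_k).$$
Note that $\gamma\ge\mu\ge1$ and $0\le\delta\le1$. For $m=1$ we have $\delta\ge\beta\nu(J)$, and $\gamma=2C_0$ in the notation of (1.1).

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_\nu)$ and $|\cdot|_p$ for that of $\ell^p$. All sequences vanish at negative indices, $*$ denotes convolution, and $\Delta_jx_t=x_t-x_{t-j}$.

Let $u_t=\sum_{k\ge0}\mathbb P_\nu(T_k=t)$. Then $v=u*x$ is the unique solution of $v_t=x_t+\mathbb E_\nu v_{t-T}$. Let $R(t)=\min\{k\ge1:T_k>t\}$. Lorden's inequality [13] and Wald's identity give, for $t\ge0$,
$$\mathbb E_\nu(T_{R(t)}-t)\le\gamma,\qquad t/\mu\le\mathbb E_\nu R(t)\le(t+\gamma)/\mu .\tag{2.2}$$
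If $I$ consists of $k$ consecutive integers, restarting at the first renewal in $I$ shows that
$$\sum_{t\in I}u_t\le\mathbb E_\nu R(k-1)\le(k-1+\gamma)/\mu.\tag{2.3}$$

## 3. A general two-sided inequality for the MSE

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $\mathbb E_\nu T^2$ and $\mathbb E_\nu H^2$ are finite.*

*(i) For every $\xi$, every $n\ge1$ and every $p\in[2,\infty]$,*
$$\Big|\mathbb E_\xi(\hat\theta_n-\theta)^2-\frac{\sigma^2}{n}\Big|\le\frac{D_1(n)+D_2(n)+D_3\,\rho_n^{1/p}}{n^2},\tag{3.1}$$
*where*
$$\begin{aligned}
D_1(n)&=\mathbb E_\xi\big[H^2+2bH+\sigma^2(T\wedge n)\big],\\
D_2(n)&=\frac3\mu\,\mathbb E_\nu\Big[H\sum_{i<L}\big(\gamma+(i\wedge n)\big)|\bar f(X_i)|\Big],\\
D_3&=8\kappa\gamma b\,\|\Xi\|_p,\\
\rho_n&=\min\Big\{\frac{n-1+\gamma}{\mu\gamma^2},\ \frac1\delta\Big\}\le\min\Big\{n,\frac1\delta\Big\}.
\end{aligned}$$

*(ii) Even if $\delta=0$, the term $D_3\rho_n^{1/p}$ may be replaced by a finite constant that depends on the chain and on $f$, but not on $n$.*

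**Remark 3.2.** By (ii), $\mathrm{Rem}_n=O(n^{-2})$ for every positive Harris chain, periodic or not, with $\mathbb E_\nu(T^2+H^2L)<\infty$ and $\mathbb E_\xi(T+H^2)<\infty$. The exact formula in [11, Section 6.1] shows that this order is attained. Section 6 below shows that the constant in (ii) cannot be bounded in terms of these moments alone.

**Remark 3.3.** Let $m=1$, and assume only that $C_0$, $C_1^2=\mathbb E_\xi H^2$ and $\sup_nC_2(n)$ are finite, where
$$C_2(n)^2=\mathbb E_\xi\Big[\mathbb I(T<n)\Big(\sum_{n\le i<T_{R(n)}}|\bar f(X_i)|\Big)^2\Big].$$
Even then the theorem improves the order in (1.1), to $\mathrm{Rem}_n\le o(n^{-3/2})$.

To see this, put $O_s=\sum_{s\le i<L}|\bar f(X_i)|$, so that $O_0=H$. For $n>j$ we have $C_2(n)^2\ge\mathbb P_\xi(T=j)\sum_{s\ge0}u_{n-j-s}\mathbb E_\nu O_s^2$. Averaging over $n$ and using (2.2) and Fatou's lemma gives $\sum_s\mathbb E_\nu O_s^2<\infty$. By Cauchy–Schwarz and dominated convergence,
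$$\mathbb E_\nu\Big[H\sum_{i<L}(i\wedge n)|\bar f(X_i)|\Big]=\sum_{s=1}^n\mathbb E_\nu(HO_s)\le\Big(\mathbb E_\nu[H^2(T\wedge n)]\sum_s\mathbb E_\nu O_s^2\Big)^{1/2}=o(\sqrt n).$$
Now use (ii). The term $\sigma^2\mathbb E_\xi(T\wedge n)$ is not needed for the upper bound, because it enters (3.3) below with a minus sign.

*Proof of Theorem 3.1.* We may assume $\mathbb E_\xi H^2<\infty$. Each $S_t$ is then square integrable, because it involves at most $t$ tours.

*Step 1: the first moment.* Let $B_t=\mathbb E_\nu S_t$ and $c_t=\mathbb E_\nu S_{t\wedge T}$. By (R1), $B=u*c$. By (R2), $\mathbb E_\nu\Xi=0$, so $|c_t|\le\mathbb E_\nu[H_1\mathbb I(T>t)]$. Also $\Delta_1c_t=\mathbb E_\nu[\bar f(X_{t-1})\mathbb I(T\ge t)]$ for $t\ge1$. With (2.3), these facts give
$$|c|_1\le\mathbb E_\nu(H_1T),\qquad|\Delta_1c|_1\le\mathbb E_\nu H_1,\qquad|B|_\infty\le b.\tag{3.2}$$

*Step 2: an equation for the second moment.* For $t\ge0$ put
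$$M_t=\mathbb E_\nu S_t^2-\sigma^2t,\qquad Y_t=S_{t\wedge T},\qquad Y_t'=S_{t\wedge L}-S_{t\wedge T}.$$
Since $Y_t=\Xi$ when $t>L$,
$$S_t^2=Y_t^2+2Y_tY_t'+2\Xi\,(S_t-S_{t\wedge L})+(S_t-S_{t\wedge T})^2 .$$
Apply (R1) at time $L$ to the third term and at time $T$ to the fourth. As $t=(T\wedge t)+(t-T)_+$, we get
$$\mathbb E_\xi S_t^2-\sigma^2t=\mathbb E_\xi(Y_t^2+2Y_tY_t')-\sigma^2\mathbb E_\xi(T\wedge t)+2\mathbb E_\xi(\Xi B_{t-L})+\mathbb E_\xi M_{t-T}.\tag{3.3}$$
Because $|Y_t^2+2Y_tY'_t|\le H^2$, it follows that
$$n^2|\mathrm{Rem}_n|\le D_1(n)+\max_{t<n}|M_t|.\tag{3.4}$$

*Step 3: solving the equation.* For $\xi=\nu$, (3.3) is a renewal equation for $M$. Put $y=u*B$ and
$$x_s=\mathbb E_\nu(\Xi^2+2\Xi\Xi'-Y_s^2-2Y_sY_s').$$
By (2.1), the solution is
$$M_t=\sigma^2\sum_{s=0}^tu_{t-s}\mathbb E_\nu(T-s)_+-\sum_{s=0}^tu_{t-s}x_s+2\mathbb E_\nu(\Xi\,y_{t-L}).\tag{3.5}$$
The first term equals $\sigma^2\mathbb E_\nu(T_{R(t)}-t)$. By (2.1) and (2.2), it lies in $[0,\gamma\mathbb E_\nu H^2/\mu]$.

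The variable averaged in $x_s$ is $(\Xi+Y_s)(\Xi-Y_s)+2\Xi\Xi'$ if $s\le T$, and $2\Xi(\Xi'-Y_s')$ otherwise. In both cases its modulus is at most $2H\sum_{s\le i<L}|\bar f(X_i)|$. Hence, by (2.3),
$$\sum_{s=0}^tu_{t-s}|x_s|\le2\mathbb E_\nu\Big[H\sum_{i<L}|\bar f(X_i)|\sum_{s=0}^{i\wedge t}u_{t-s}\Big]\le\frac2\mu\mathbb E_\nu\Big[H\sum_{i<L}\big(\gamma+(i\wedge t)\big)|\bar f(X_i)|\Big].$$
So for $t<n$, the first two terms of (3.5) together have modulus at most $D_2(n)$.

*Step 4: the cross term.* For $n\le\infty$ let $\Lambda_n(j)=\sup_{t<n}|\Delta_jy_t|$. Since $\mathbb E_\nu\Xi=0$, for $t<n$ we have
$$|\mathbb E_\nu(\Xi\,y_{t-L})|=|\mathbb E_\nu(\Xi\,\Delta_Ly_t)|\le\mathbb E_\nu[|\Xi|\Lambda_n(L)].\tag{3.6}$$
Lemma 7.3 states that
$$\|\Lambda_\infty(T)\|_1\le\kappa\gamma b,\qquad\|\Lambda_n(T)\|_2\le2\kappa\gamma b\sqrt{\rho_n}.\tag{3.7}$$
Let $1/p+1/p'=1$. The inequality $\|\cdot\|_{p'}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$ gives $\|\Lambda_n(T)\|_{p'}\le2\kappa\gamma b\rho_n^{1/p}$. The function $\Lambda_n$ is subadditive, and $L$ is a sum of at most two copies of $T$. Thus $\|\Lambda_n(L)\|_{p'}\le4\kappa\gamma b\rho_n^{1/p}$. By (3.6) and Hölder's inequality, the last term of (3.5) has modulus at most $D_3\rho_n^{1/p}$. With (3.4), this proves (i).

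For (ii), note that $\Lambda_\infty$ is finite on the support of $T$ by (3.7), and that $\Lambda_\infty(|j\pm k|)\le\Lambda_\infty(j)+\Lambda_\infty(k)$. It is therefore finite at the greatest common divisor $d$ of that support. So (3.6) is at most $d^{-1}\Lambda_\infty(d)\,\mathbb E_\nu(|\Xi|L)<\infty$. ∎

## 4. Geometrically ergodic chains

We now express (3.1) through the drift parameters used in [11]. Proofs for this section and the next are in Section 8.

**Assumption 4.1 (Geometric drift).** For some $V:\mathcal X\to[1,\infty)$, $\lambda\in[0,1)$ and $K<\infty$, we have $PV\le\lambda V$ outside $J$ and $PV\le K$ on $J$.

Put
$$A=\frac{4mK}{\beta(1-\lambda)},\qquad\Pi=\pi(V).$$
By [14, Theorem 14.3.7], $\Pi\le K/(1-\lambda)$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, let $2\le p<\infty$, and suppose that $|\bar f|\le V^{1/p}$. Then for all $n\ge1$,*
$$n^2|\mathrm{Rem}_n|\le49p^2A^2\Pi^2\,\xi(V^{2/p})+256p^2A^3\Pi^3\big(9+\log_2(A\Pi)\big)\min\Big\{n,\frac1\delta\Big\}^{1/p}.\tag{4.1}$$

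**Remark 4.3.** Theorem 4.2 of [11] concerns $m=1$ and $p=2$. If $\nu(J)>0$, as for the Gibbs sampler in [11, Section 6.1], then $1/\delta\le1/(\beta\nu(J))$ and (4.1) gives an explicit remainder of order $n^{-2}$. If nothing is known about $\delta$, the order is $n^{-2+1/p}$.

## 5. Polynomially ergodic chains

**Assumption 5.1 (Polynomial drift).** For some $V:\mathcal X\to[1,\infty)$, $\alpha\in[1/2,1]$, $\lambda\in[0,1)$ and $K<\infty$, we have $PV\le V-(1-\lambda)V^\alpha$ outside $J$ and $PV\le K$ on $J$.

The case $\alpha=1$ is Assumption 4.1. We keep the definition of $A$ and now put $\Pi=\pi(V^\alpha)$, which is again at most $K/(1-\lambda)$.

**Theorem 5.2.** *Let Assumptions 2.1 and 5.1 hold with $\alpha<1$. Suppose that $|\bar f|\le V^\zeta$, where $0\le\zeta\le\alpha-1/2$, and put*
$$p=\frac1{\zeta+1-\alpha},\qquad\chi=\frac{(2+2\zeta-3\alpha)_+}{1-\alpha}.$$
*Then (4.1) holds with $3p^4(1-\alpha)^{-2}A^3n^{\chi}$ added to its right side. In particular, if $\xi(V^{2/p})<\infty$, then*
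$$|\mathrm{Rem}_n|\le C\,n^{-2+\max(1/p,\,\chi)}$$
*with an explicit $C$ that does not involve $\delta$.*

**Remark 5.3.** Theorem 5.2 of [11] concerns $m=1$, $\alpha>2/3$ and $\zeta=3\alpha/2-1$. There $p=2/\alpha$ and $\chi=0$, so our remainder has order $n^{-2}\min(n,1/\delta)^{\alpha/2}$. It involves the same initial moment $\xi(V^\alpha)$ as the bound in [11]. At the endpoint $\zeta=\alpha-1/2$ we obtain an explicit $O(1/n)$ bound on the MSE, without the condition $\pi(V)<\infty$ required in [11, Remark 5.3].

## 6. Examples and optimality

All our lower bounds come from one family of finite chains. In it, the tours that change the sum also shift the phase of an otherwise periodic motion.

### 6.1. A nearly periodic chain

Fix integers $n\ge1$, $\tau\ge4$ and $1\le d\le\tau/4$, a positive multiple $\ell$ of $\tau$, and numbers $a>0$ and $\varepsilon\in(0,1]$ with $\varepsilon\ell^2\le\tau^2$.

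A tour has type $z=\pm1$ with probability $\varepsilon/2$ each, and type $0$ otherwise. Its length is $t(\pm1)=\ell\pm d$ or $t(0)=\tau$. The states are the pairs $(z,i)$ with $0\le i<t(z)$. The chain moves from $(z,i)$ to $(z,i+1)$ until the tour ends, and then to $(z',0)$ with an independent type $z'$.

Let $J$ be the set of final states of tours, and let $\xi=\nu$ be the law of $(z',0)$. Then $m=\beta=1$, $\tau\le\mu\le2\tau$, $\mathbb ET^2\le3\tau^2$ and $\gamma\le3\tau$.

Put $\ell'=\lceil\ell/2\rceil\le\ell-d$ and $\varphi(i)=\tau\sin(2\pi(n-i)/\tau)$. Let $i^+\in\{i+1,0\}$ be the second coordinate of the state following $(z,i)$. Define
$$f_1(z,i)=\frac{az}{\ell'}\,\mathbb I(i<\ell'),\qquad f_2(z,i)=\varphi(i^+)-\varphi(i).$$
Their tour sums are $az$ and $0$. So $f_1$ and $f_1\pm f_2$ have mean zero and $\sigma^2=a^2\varepsilon/\mu$.

If $z_k$ is the type of the $k$th tour, then $\sum_{i<n}f_1(X_i)=aW$, where
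$$W=\sum_{k\ge1}w_kz_k,\qquad w_k=\min\{1,(n-T_{k-1})_+/\ell'\}.$$
Each $w_k$ is determined by $z_1,\dots,z_{k-1}$. Hence $\mathbb EW=0$ and $\mathbb EW^2=\varepsilon\,\mathbb E\sum_kw_k^2$.

**Proposition 6.1.** *There is an absolute constant $n_0\ge6$ such that, if $n\ge n_0\ell$ and $40n\varepsilon d^2\le\tau^3$, then for $f=f_1\pm f_2$,*
$$\pm n^2\,\mathrm{Rem}_n\ge adn\varepsilon/\tau-3a^2\varepsilon\ell/\tau-4\tau^2 .$$

*Proof.* Write
$$R=R(n),\quad Z_k=z_1+\dots+z_k,\quad\omega=2\pi d/\tau,\quad N=\lfloor n/\mu\rfloor,\quad v=N\varepsilon.$$
Then $N\ge n/(3\tau)$, $\omega\le\pi/2$ and $v\omega^2\le1$.

We have $\mathbb I(k\le R(n-\ell))\le w_k\le\mathbb I(k\le R)$, so (2.2) gives $|a^2\mathbb EW^2-n\sigma^2|\le3a^2\varepsilon\ell/\tau$. Since $T_k\equiv dZ_k\pmod\tau$,
$$\sum_{i<n}f_2(X_i)=\tau\sin(\omega Z_{R-1})-\varphi(0),$$
and this has modulus at most $2\tau$. Therefore
$$\pm n^2\,\mathrm{Rem}_n\ge2a\tau\,\mathbb E[W\sin(\omega Z_{R-1})]-3a^2\varepsilon\ell/\tau-4\tau^2.\tag{6.1}$$

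Next we replace $W$ and $Z_{R-1}$ by $Z_N$. By (2.2), both $\mathbb E(W-Z_R)^2$ and $\mathbb Ez_R^2$ are at most
$$\varepsilon\,\mathbb E[R-R(n-2\ell)]\le5\varepsilon\ell/\tau\le15v\ell/n.$$
Wald's second identity gives $\mathbb E(T_R-\mu R)^2\le3\tau^2(N+4)$. With (2.2), this yields
$$\mathbb E(Z_R-Z_N)^2=\varepsilon\,\mathbb E|R-N|\le\varepsilon\big(4+\sqrt{3(N+4)}\big).$$
So $\|W-Z_N\|_2$ and $\|Z_{R-1}-Z_N\|_2$ are $o(\sqrt v)$ as $n/\ell\to\infty$, uniformly in all parameters. Since $\|Z_N\|_2=\sqrt v$ and the sine is 1-Lipschitz and vanishes at zero,
$$\mathbb E[W\sin(\omega Z_{R-1})]=\mathbb E[Z_N\sin(\omega Z_N)]+o(v\omega).$$
Differentiating $\mathbb E\cos(\omega Z_N)=(1-\varepsilon+\varepsilon\cos\omega)^N$ in $\omega$, we find
$$\mathbb E[Z_N\sin(\omega Z_N)]=v\sin\omega\,(1-\varepsilon+\varepsilon\cos\omega)^{N-1}\ge\frac{2v\omega}{\pi}\Big(1-\frac{v\omega^2}2\Big)\ge\frac{v\omega}\pi .$$
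For large $n_0$, the first term on the right of (6.1) is thus at least $a\tau v\omega/2=\pi adv\ge adn\varepsilon/\tau$. ∎

### 6.2. Optimality under drift conditions

**Theorem 6.2.** *The following statements hold for all sufficiently large $n$, with $c>0$ independent of $n$. In both, $m=\beta=1$ and $\xi(V)\le K$.*

*(i) Let $2\le p<\infty$. Some chain satisfies Assumption 4.1 with $\lambda=1/2$, $K=24$ and $\delta=1/n$, and admits, for each sign, a function with $|\bar f|\le V^{1/p}$ and $\pm\mathrm{Rem}_n\ge cn^{-2+1/p}$.*

*(ii) Let $\alpha,\zeta,p,\chi$ be as in Theorem 5.2, and let $s=1/(1-\alpha)$. Some chain satisfies Assumption 5.1 with $\lambda=0$ and $K=4^s+5^s$, and admits a function with $|\bar f|\le V^\zeta$ and $|\mathrm{Rem}_n|\ge cn^{-2+\max(1/p,\chi)}$.*

Thus neither the power of $n$ nor that of $1/\delta$ can be lowered in (4.1). In particular, for $p=2$ some information beyond the drift and minorization constants is necessary to improve on $n^{-3/2}$ uniformly.

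*Proof.* Take $\tau=4$ and $d=1$, so that $|f_2|\le8$. Let $r(z,i)=t(z)-i$. This function equals $1$ on $J$ and decreases by one at each step taken from outside $J$.

(i) Take $\ell=4$, $\varepsilon=1/n$, $a=n^{1/p}$ and $V=2^{r-1}n^{|z|}$. Then $PV=V/2$ outside $J$, $PV=\nu(V)\le24$ on $J$, and $\delta=\varepsilon$. Also $|f_1\pm f_2|\le9V^{1/p}$. Proposition 6.1 gives $\pm n^2\mathrm{Rem}_n\ge n^{1/p}/4-67$, and it remains to divide the function by 9.

(ii) Here $2\le p\le s$. Take $V=r^s$ and $a=\ell^{s/p}$. Outside $J$,
$$PV=(r-1)^s\le r^s-r^{s-1}=V-V^\alpha.$$
Both choices below have $\varepsilon\ell^s\le4^s$, which implies $\nu(V)\le K$ and $\varepsilon\ell^2\le16$. Since $r\ge\ell/2$ wherever $f_1\ne0$, we have $|f_1|+|f_2|\le(2^{s/p}+8)V^\zeta$. Rescaling the function therefore affects only $c$.

If $\chi\ge1/p$, take $\ell=4n$, $\varepsilon=n^{-s}$ and $f=f_1$. Then $w_k\le1/2$, so $\mathbb ES_n^2\le\sigma^2(n+\gamma)/4\le n\sigma^2/2$ for $n\ge12$. Hence
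$$n^2|\mathrm{Rem}_n|\ge n\sigma^2/2\ge n^{1+2s/p-s}/16=n^\chi/16.$$

If $\chi<1/p$, then $s>2$. Take $\ell=4\lfloor n^{1/s}\rfloor$ and $\varepsilon=1/n$. Proposition 6.1 gives $\pm n^2\mathrm{Rem}_n\ge(a/4)(1-3a\ell/n)-64$. Here $a\ge n^{1/p}$, and $a\ell/n\to0$ because $1/p+1/s<1$. ∎

### 6.3. Dependence on the tour length

Let $\mathcal M(p,\tau)$ be the class of chains and functions with $m=1$, $\xi=\nu$, $\tau/2\le T\le2\tau$ almost surely, and $\|H\|_p\le1$. Put
$$\Phi=\tau\min\big\{(n/\tau^3)^{1/2},\,(n/\tau^3)^{1/p}\big\}.$$

**Theorem 6.3.** *There is an absolute constant $C$ such that, for $p\in[2,\infty]$, integers $\tau\ge4$ and $n\ge n_0\tau$, and either sign,*
$$\Phi/5000-1\le\sup_{\mathcal M(p,\tau)}\big(\pm n^2\,\mathrm{Rem}_n\big)\le C\,\Phi\log\tau .$$

So the worst-case remainder has the order $n^{-3/2}$ of (1.1) until $n$ is about $\tau^3$, and the order $n^{-2+1/p}$ afterwards.

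*Proof.* In this class $\tau/2\le\mu\le\gamma\le2\tau$, $b\le8$, $D_1\le18$, $D_2\le24$ and $\rho_n\le24n/\tau^3$. Also $\Phi\ge1$. The upper bound follows from Theorem 3.1, applied with the exponents $2$ and $p$.

For the lower bound take $\ell=\tau$, $a=\tau\varepsilon^{-1/p}$ and $f=f_1\pm f_2$. Then $\|H\|_p\le\tau+2\pi\cdot5\tau/4+2\tau\le11\tau$. If $40n\ge\tau^3$, choose $d=1$ and $\varepsilon=\tau^3/(40n)$. Otherwise choose $\varepsilon=1$ and $d=\lfloor(\tau^3/(40n))^{1/2}\rfloor$. In both cases Proposition 6.1 gives $\pm n^2\mathrm{Rem}_n\ge\tau^2(\Phi/40-7)$. Now divide $f$ by $11\tau$. ∎

## 7. Preliminary lemmas

The first three lemmas establish (3.7). In them $\mathbb E$ means $\mathbb E_\nu$, and $c$, $B=u*c$ and $y=u*B$ are the sequences of Section 3. We begin with an energy estimate of Dirichlet form type.

**Lemma 7.1.** *If $x\in\ell^1$ and $v=u*x$, then $\mathbb E|\Delta_Tv|_2^2\le2|x|_1|v|_\infty$.*

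*Proof.* Since $\mathbb Ev_{t-T}=v_t-x_t$,
$$\mathbb E(v_t-v_{t-T})^2=2v_tx_t-(v_t^2-\mathbb Ev_{t-T}^2).$$
Sum over $t\le n$, use $\sum_{t\le n}v_{t-T}^2\le\sum_{t\le n}v_t^2$, and let $n\to\infty$. ∎

The sequence $y$ contains two factors $u$, and each can absorb one difference operator.

**Lemma 7.2.** *There are numbers $e(j)\in[0,\infty]$, $j\ge1$, with $\mathbb Ee(T)\le\kappa b$, such that*
$$|\Delta_j\Delta_ky|_\infty\le\sqrt{e(j)e(k)}$$
*whenever $e(j)$ and $e(k)$ are finite. If $\delta>0$, then $e(1)\le4\kappa b/\delta$.*

*Proof.* If $b=0$, then $y=0$ and we take $e=0$. So let $b>0$.

Let $a^{(l)}$ be the uniform distribution on $\{0,\dots,l-1\}$, and let $v^{(l)}=u*a^{(l)}$. The generating function of $a^{(l)}$ is $(1-z^l)/(l(1-z))$, from which
$$a^{(l)}-a^{(2l)}=\tfrac l2\,\Delta_1(a^{(l)}*a^{(l)}).$$
Put $r=\lceil\log_2\gamma\rceil$ and $\ell=2^r\in[\gamma,2\gamma)$. Sums over $l$ below run through $1,2,4,\dots,2^{r-1}$. Since $a^{(1)}$ is the identity for convolution, telescoping gives
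$$y=u*u*c=\sum_l\tfrac l2\,v^{(l)}*v^{(l)}*\Delta_1c+v^{(\ell)}*B .$$
Define
$$e(j)=\mathbb EH_1\sum_l\tfrac l2|\Delta_jv^{(l)}|_2^2+\mu b\,|\Delta_jv^{(\ell)}|_2^2+\frac{|\Delta_jB|_2^2}{\mu b}.$$
By (3.2) and two applications of Cauchy–Schwarz,
$$|\Delta_j\Delta_ky|_\infty\le\mathbb EH_1\sum_l\tfrac l2|\Delta_jv^{(l)}|_2|\Delta_kv^{(l)}|_2+|\Delta_jv^{(\ell)}|_2|\Delta_kB|_2\le\sqrt{e(j)e(k)}.$$

By (2.3), $|v^{(l)}|_\infty\le(l+\gamma)/(\mu l)$ and $|v^{(\ell)}|_\infty\le2/\mu$. Also $\sum_l(l+\gamma)\le(r+2)\gamma$. Lemma 7.1 and (3.2) now give
$$\mathbb Ee(T)\le(r+2)\frac{\gamma\,\mathbb EH_1}{\mu}+4b+\frac{2\,\mathbb E(H_1T)}{\mu}\le(r+6)b\le\kappa b.$$

Finally, every sequence satisfies $\Delta_1v_t=\Delta_kv_t-\Delta_{k-1}v_{t-1}$. Hence $e(1)\le2e(k)+2e(k-1)$ for $k\ge2$. Multiply by $q_{k-1}\wedge q_k$, sum over $k\ge2$ and add $q_1e(1)$. This gives $\delta e(1)\le4\mathbb Ee(T)$. ∎

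The next lemma passes from second differences to first differences. Its first bound needs no aperiodicity. It uses only that $k$ steps of length $j$ cover the same distance as $j$ steps of length $k$.

**Lemma 7.3.** *The functions $\Lambda_n(j)=\sup_{t<n}|\Delta_jy_t|$ satisfy*
$$\|\Lambda_\infty(T)\|_1\le\kappa\gamma b,\qquad\|\Lambda_n(T)\|_2\le2\kappa\gamma b\sqrt{\rho_n}\quad(1\le n<\infty).$$

*Proof.* Let $j$ be in the support of $T$, so that $e(j)<\infty$. We have $\Delta_{jk}y_t=\sum_{i=0}^{k-1}\Delta_jy_{t-ij}$, and Lemma 7.2 gives $|\Delta_jy_t-\Delta_jy_{t-ij}|\le i\,e(j)$. Hence, for all $k\ge1$,
$$|k\Delta_jy_t-\Delta_{jk}y_t|\le\binom k2e(j).\tag{7.1}$$

*The $L^1$ bound.* Combine (7.1) with the same inequality with $j$ and $k$ exchanged:
$$|k\Delta_jy_t-j\Delta_ky_t|\le\binom k2e(j)+\binom j2e(k).$$
Average over $k$ with weights $q_k$. The renewal equation for $y$ reads $\mathbb E\Delta_Ty_t=B_t$, and $|B_t|\le b$. Therefore
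$$\mu\Lambda_\infty(j)\le jb+e(j)\,\mathbb E\binom T2+\binom j2\mathbb Ee(T).$$
Now average over $j$. Since $2\mathbb E\binom T2=\mu(\gamma-1)$, we obtain $\mathbb E\Lambda_\infty(T)\le b+(\gamma-1)\kappa b\le\kappa\gamma b$.

*The $L^2$ bound in terms of $n$.* This is a discrete Landau–Kolmogorov argument. Put $U=(n-1+\gamma)/\mu$. By (2.3), $|y_t|\le bU$ for $t<n$, so (7.1) gives
$$\Lambda_n(j)\le2bU/k+(k-1)e(j)/2.$$
Take $k=\lceil2\sqrt{bU/e(j)}\rceil$, or let $k\to\infty$ if $e(j)=0$. Then $\Lambda_n(j)\le2\sqrt{bUe(j)}$, and so
$$\|\Lambda_n(T)\|_2\le2b\sqrt{\kappa U}\le2\kappa\gamma b\sqrt{U/\gamma^2}.$$

*The $L^2$ bound in terms of $\delta$.* Suppose $\delta>0$, and let $\bar q_k=\mathbb P_\nu(T>k)$ for $k\ge0$. Then $\sum_k\bar q_k=\mu$, so
$$\mu\Delta_jy_t=\Delta_j(\bar q*y)_t+\sum_{k\ge1}\bar q_k\Delta_k\Delta_jy_t .$$
Decomposing at the last renewal shows that $(\bar q*u)_t=1$ for $t\ge0$. The first term on the right is therefore $B_t+\dots+B_{t-j+1}$. In the second, use $|\Delta_k\Delta_jy|_\infty\le k|\Delta_1\Delta_jy|_\infty$ and $\sum_kk\bar q_k\le\mu\gamma/2$. We get
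$$\Lambda_\infty(j)\le jb/\mu+\tfrac\gamma2\sqrt{e(1)e(j)}.$$
By Lemma 7.2,
$$\|\Lambda_\infty(T)\|_2\le b\sqrt{\gamma/\mu}+\kappa\gamma b/\sqrt\delta\le2\kappa\gamma b/\sqrt\delta.$$
The two $L^2$ bounds together give the claim. ∎

The last two lemmas serve to bound tour moments. The first is a standard drift computation, close to [11, Lemma 7.3] and [8, Proposition 2.1].

**Lemma 7.4.** *Under Assumptions 2.1 and 5.1, for $0<\eta\le1$ and $i\ge0$,*
$$\mathbb E_\xi\Big[\sum_{i\le j<L}V^{\alpha-1+\eta}(X_j)\,\Big|\,\mathcal F_i\Big]\le\frac A\eta V^\eta(X_i).$$
*Moreover, $\mathbb E_\nu\sum_{j<L}V^\alpha(X_j)\le\min(A,\,2\mu\Pi)$.*

*Proof.* Jensen's inequality and the concavity of $x\mapsto x^\eta$ give
$$PV^\eta\le V^\eta-\eta(1-\lambda)V^{\alpha-1+\eta}+K\mathbb I_J .$$
On $J$ this holds because $PV^\eta\le K$ and the first two terms on the right have a nonnegative sum.

Every visit to $J$ falls in the window $[s,s+m)$ of some attempt. At most one attempt begun before $i$ is still running at time $i$. Each attempt begun in $[i,L)$ succeeds with conditional probability $\beta$, and at most two of them succeed. So the conditional mean number of visits to $J$ during $[i,L)$ is at most $m(1+2/\beta)\le3m/\beta$. Optional stopping now gives
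$$\eta(1-\lambda)\,\mathbb E_\xi\Big[\sum_{i\le j<L}V^{\alpha-1+\eta}(X_j)\,\Big|\,\mathcal F_i\Big]\le V^\eta(X_i)+3mK/\beta,$$
which proves the first claim.

Since $PV\le V+K$ everywhere, for $x\in J$ we have $\beta\nu(V)\le P^mV(x)\le mK$. Taking $\xi=\nu$, $\eta=1$ and $i=0$ in the last display gives the bound $A$. The bound $2\mu\Pi$ follows from (R2). ∎

The second is an inequality of Garsia–Neveu type (cf. [7]), proved in the manner of Hardy's inequality.

**Lemma 7.5.** *Let $(h_i)_{i\ge0}$ be nonnegative and adapted, and let $G_i=\mathbb E[\sum_{j\ge i}h_j\mid\mathcal F_i]$. For $2\le p<\infty$,*
$$\mathbb E\Big(\sum_ih_i\Big)^p\le p(p-1)^{p-1}\,\mathbb E\sum_ih_iG_i^{p-1}.$$

*Proof.* By monotone convergence we may assume that there are finitely many $h_i$ and that they are bounded. Put $Q_i=\sum_{j\le i}h_j$ and $I=\mathbb E\sum_ih_iQ_i^{p-1}$. By convexity, the left side is at most $pI$, and $Q_i^{p-1}\le(p-1)\sum_{j\le i}h_jQ_j^{p-2}$. Exchanging the sums, conditioning on $\mathcal F_j$ and applying Hölder's inequality gives
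$$I\le(p-1)\,\mathbb E\sum_jh_jQ_j^{p-2}G_j\le(p-1)\,I^{\frac{p-2}{p-1}}\Big(\mathbb E\sum_jh_jG_j^{p-1}\Big)^{\frac1{p-1}}.$$
Solving for $I$ completes the proof. ∎

## 8. Proofs for Sections 4 and 5

We first derive estimates common to both theorems, taking $\alpha=1$ in the geometric case. In both settings $p\ge2$, and $h:=V^{\alpha-1+1/p}$ satisfies $h\ge\max(1,|\bar f|)$. So $\tilde H:=\sum_{i<L}h(X_i)$ dominates both $H$ and $L$.

Apply Lemma 7.5 to $h_i=h(X_i)\mathbb I(i<L)$. Lemma 7.4 gives $G_i\le pAV^{1/p}(X_i)$, and $hV^{(p-1)/p}=V^\alpha$. Hence $\mathbb E_\nu\tilde H^p\le p^p(pA)^{p-1}A$, and
$$\|\tilde H\|_p\le p^2A.\tag{8.1}$$
Lemma 7.5 with exponent 2 and Lemma 7.4 with $\eta=2/p$ similarly give
$$\mathbb E_\xi\tilde H^2\le p^2A^2\,\xi(V^{2/p}),\qquad\mathbb E_\xi\tilde H\le\tfrac p2A\,\xi(V^{2/p}).$$

Next use Lemma 7.5 with exponent 2 for the larger function $V^{\alpha-1/2}$, for which $G_i\le2AV^{1/2}(X_i)$. By (R2),
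$$\mathbb E_\nu\Big(\sum_{i<T}V^{\alpha-1/2}(X_i)\Big)^2\le4A\mu\Pi,\qquad\mathbb E_\nu\Big(\sum_{i<L}V^{\alpha-1/2}(X_i)\Big)^2\le8A\mu\Pi .$$
Since $\Pi\ge1$ and $\mathbb E_\nu H_1/\mu=\pi(|\bar f|)\le\Pi$, it follows that
$$\gamma\le4A\Pi,\qquad\sigma^2\le\mathbb E_\nu H^2/\mu\le8A\Pi,\qquad b\le8A\Pi^2 .$$
Theorem 3.1 therefore applies, and its constants satisfy
$$\begin{aligned}
D_1(n)&\le7p^2A^2\Pi^2\,\xi(V^{2/p}),\\
D_2(n)&\le96A^2\Pi^2+3F_n/\mu,\qquad F_n:=\mathbb E_\nu\Big[H\sum_{j<L}(j\wedge n)|\bar f(X_j)|\Big],\\
D_3&\le256p^2A^3\Pi^3\big(9+\log_2(A\Pi)\big).
\end{aligned}\tag{8.2}$$
It remains to bound $F_n$.

*Proof of Theorem 4.2.* Write $V_i=V(X_i)$. Then
$$F_n\le2\mathbb E_\nu\sum_{i\le j<L}j\sqrt{V_iV_j}\le2\mathbb E_\nu\sum_{k\le i\le j<L}\sqrt{V_iV_j}+2\mathbb E_\nu\sum_{i\le k\le j<L}\sqrt{V_iV_j},$$
where the last two sums run over all three nonnegative indices.

In the first triple sum, apply Lemma 7.4 to the sum over $j$ with $\eta=1/2$, and then to the sum over $i$ with $\eta=1$. Its mean is at most $2A^2\,\mathbb E_\nu\sum_{k<L}V_k\le4A^2\mu\Pi$. In the second, apply the lemma with $\eta=1/2$ to the sum over $j$ and then to the sum over $k$. Its mean is at most $8A^2\mu\Pi$.

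Thus $F_n\le24A^2\mu\Pi$, and $D_2(n)\le168A^2\Pi^2\le42p^2A^2\Pi^2$. Inserting this and (8.2) into (3.1) gives (4.1). ∎

*Proof of Theorem 5.2.* Let $s=1/(1-\alpha)\ge2$. The derivation of (8.1) with $s$ in place of $p$, for which $h=1$, gives $\|L\|_s\le s^2A$. By definition, $1-\chi=\min\{1,s(1-2/p)\}$, so $2/p+(1-\chi)/s\le1$. Since $L\wedge n\le n^\chi L^{1-\chi}$, Hölder's inequality yields
$$F_n\le n^\chi\,\mathbb E_\nu(H^2L^{1-\chi})\le n^\chi\|H\|_p^2\|L\|_s^{1-\chi}\le p^4s^2A^3n^\chi .$$
The claim follows from (3.1), (8.2) and $\mu\ge1$. ∎

## References

1. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
2. K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245 (1978), 493–501.
3. P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15 (2005), 700–738.
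4. M. Brown and H. Solomon. A second-order approximation for the variance of a renewal reward process. *Stochastic Process. Appl.* 3 (1975), 301–314.
5. S. Chen, A. M. Devraj, A. Bušić and S. Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. arXiv:2002.02584, 2020.
6. A. Durmus, E. Moulines, A. Naumov, S. Samsonov and M. Sheshukova. Rosenthal-type inequalities for linear statistics of Markov chains. arXiv:2303.05838, 2023.
7. A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
8. P. W. Glynn, N. Lin and Y. Liu. Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703, 2025.
9. L. Hervé and J. Ledoux. Computable bounds for solutions to Poisson's equation and perturbation of Markov kernels. *Bernoulli*, 2025.
10. J. Hofstadler. Optimal convergence rates of MCMC integration for functions with unbounded second moment. arXiv:2403.16920, 2024.
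11. K. Łatuszyński, B. Miasojedow and W. Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* 19 (2013), 2033–2066.
12. K. Łatuszyński and W. Niemiro. Rigorous confidence bounds for MCMC under a geometric drift condition. *J. Complexity* 27 (2011), 23–38.
13. G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41 (1970), 520–527.
14. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
15. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978), 309–318.
16. D. Rudolf. Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.* 485 (2012).
17. W. L. Smith. Regenerative stochastic processes. *Proc. Roy. Soc. London Ser. A* 232 (1955), 6–31.
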